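\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Xgoal}{\X_{\mathrm{goal}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\yinit}{y_{\mathrm{init}}}
\newcommand{\yrand}{y_{\mathrm{rand}}}
\newcommand{\ynear}{y_{\mathrm{near}}}
\newcommand{\trand}{t_{\mathrm{rand}}}
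\newcommand{\urand}{u_{\mathrm{rand}}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\Tprop}{T_{\mathrm{prop}}}

\title{\bf The Worst-Case Convergence Exponent\\ of AO-RRT for Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence exponent of single-tree AO-RRT, a kinodynamic planner that propagates random controls in the state-cost space. Earlier analyses show that each fixed accuracy is eventually reached, but give no rate for the error itself. Let $d,D\ge2$ be the dimensions of the state and control spaces. We assume Lipschitz dynamics, a Lipschitz nonnegative running cost, and a bounded control set satisfying a mild volume condition. Consider any solution that has positive clearance and costs less than the planner's cost bound; its control may be any measurable function. We prove that after $k$ iterations the cost found by AO-RRT exceeds the cost of this solution by at most $k^{-2/(3d+2D+5)+o(1)}$, almost surely. This follows from a tail bound that holds for every $k$ and does not depend on the number of control switches. The exponent is optimal: for all $d,D\ge2$ we construct one obstacle-free problem in this class on which the error is almost surely $k^{-2/(3d+2D+5)+o(1)}$.
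\end{abstract}

\section{Introduction}

In \emph{kinodynamic motion planning}, a robot obeys a differential constraint
\begin{equation}\label{eq:dyn}
\dot x=f(x,u),\qquad x\in\X\subset\R^d,\quad u\in\U\subset\R^D,
\end{equation}
where $d,D\ge2$. It has to travel from a state $\xinit$ to a region $\Xgoal$ without leaving the free space $\F\subset\X$. In the \emph{optimal} version of the problem, a trajectory $\pi:[0,T]\to\F$ with control function $\Upsilon$ is charged
\begin{equation}\label{eq:cost}
\cost(\pi)=\int_0^T g(\pi(t),\Upsilon(t))\,dt,\qquad g\ge0,
\end{equation}
and this charge is to be minimized.

A sampling-based planner is \emph{asymptotically optimal} (AO) if the cost of its solution tends to the optimum. Karaman and Frazzoli~\cite{KF11} introduced planners with this property, and Janson et al.~\cite{JSCP15} bounded the rate of convergence for geometric planning without obstacles. These methods connect pairs of states, which under~\eqref{eq:dyn} means solving boundary value problems.

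Planners that descend from the kinodynamic RRT~\cite{LK01} only integrate~\eqref{eq:dyn} forward. One is SST~\cite{LLB16}, whose analysis was recently revisited in~\cite{MF26}. Another is AO-RRT, due to Hauser and Zhou~\cite{HZ16}, which runs RRT with the accumulated cost as an extra coordinate. Let $\pi_k$ be the output of its single-tree version after $k$ iterations. The main theorem of Kleinbort et al.~\cite{KGSBBH20} states that, for Lipschitz $f$ and $g$, a fixed $\varepsilon\in(0,1)$, and a solution $\pi$ with positive clearance and piecewise-constant control, there are $a,b,k_0>0$ with
\begin{equation}\label{eq:old}
\Pr[\cost(\pi_k)>(1+\varepsilon)\cost(\pi)]\le ae^{-bk}\qquad(k>k_0).
\end{equation}
The argument, which builds on~\cite{KSLBH19,LLB16}, follows the tree through a chain of balls along $\pi$. Zhong et al.~\cite{ZGC26} prove~\eqref{eq:old} with an additional terminal cost, using balls whose radii grow geometrically.\footnote{Lemma~1 of~\cite{KGSBBH20} steers every point of a ball into a smaller ball. Lipschitz continuity alone does not allow this, as one sees when a coordinate of $f$ vanishes identically. Growing radii avoid the difficulty. We do not use that lemma.}

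Neither theorem says how $a$, $b$ and $k_0$ depend on $\varepsilon$ and $\pi$. The dependence matters, because an optimal control is generally not piecewise constant. A better approximation needs more pieces, and when the radii grow geometrically, the first ball is exponentially small in the number of pieces. Thus~\eqref{eq:old} does not tell us how quickly the error decreases.

Deshpande and How~\cite{DH26} point out this lack of convergence rates for forward-propagation planners. They obtain finite-sample guarantees for a different, deterministic planner on differentially flat systems, with a bound on the number of control commands that is exponential in the inverse accuracy. For the geometric RRT, Anand and Devroye~\cite{AD20} study covering times and the shape of the tree. We are not aware of a published polynomial rate for the cost of AO-RRT on general Lipschitz systems, or of a polynomial lower bound on its error.

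\subsection{Contribution}

We show that the convergence of the unmodified algorithm is governed by the number
\begin{equation}\label{eq:alpha}
\alpha=\frac{3d+2D+5}{2}.
\end{equation}
Suppose that $f$ and $g$ are Lipschitz and that $\U$ satisfies a volume condition, which holds for every convex body. Theorem~\ref{thm:upper} shows that $r^{-\alpha-o(1)}$ iterations suffice to come within $r$ of the cost of any solution of bounded duration and clearance $r$, provided that the planner's cost bound exceeds this cost by $r$. The control may be measurable, or even relaxed. In particular, \eqref{eq:old} holds for all $k$, with $a=e$ and with $b$ polynomial in the accuracy and the clearance.

Theorem~\ref{thm:lower} shows that $\alpha$ cannot be lowered. It exhibits a fixed problem without obstacles on which, with high probability, the error exceeds $k^{-1/\alpha}/\log^3k$ for every large $k$. The running cost of this problem vanishes along part of the optimal trajectory, as~\eqref{eq:cost} permits. The two bounds match up to polylogarithmic factors when $D\ge3$, and up to a factor $\exp(O(\sqrt{\log k}))$ when $D=2$.

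Several of our tools have precedents. The augmented system and the plan of following a reference trajectory come from~\cite{HZ16,KGSBBH20}. We discretize the reference by the rounding method of B\'ar\'any and Grinberg~\cite{BG81}. The square-root width in our nearest-neighbor estimate is familiar from the approximation of convex bodies~\cite{Dud74}. Our growth argument over many scales is in the spirit of long-range percolation~\cite{Bis04,CD16}, and the lower bound counts paths as in first-passage percolation~\cite{Kes86}. All that we need is proved below.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states and proves the two theorems. Section~\ref{sec:practical} extends the upper bound to variants used in practice, and Section~\ref{sec:discussion} lists open questions.

\section{The single-tree AO-RRT algorithm}\label{sec:alg}

We analyze Algorithm~1 of~\cite{KGSBBH20}. The set $\X$ is compact, $\F$ is open, and $\U$ is bounded and has positive Lebesgue measure. We exclude the trivial case $\xinit\in\Xgoal$. A point $y=(x,c)$ of the state-cost space has a state $x(y)$ and a cost $c(y)$. It evolves according to the \emph{augmented system}
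\[
\dot y=F(y,u):=\big(f(x(y),u),\,g(x(y),u)\big).
\]
The algorithm has two parameters, $\Tprop>0$ and $\cmax>0$. Its tree initially consists of the root $\yinit=(\xinit,0)$. Each iteration performs the following steps.
\begin{enumerate}
\item Draw $\yrand\in\X\times[0,\cmax]$ uniformly.
\item Find a vertex $\ynear$ at minimum Euclidean distance from $\yrand$, breaking ties by any fixed rule.
\item Draw $\trand\in[0,\Tprop]$ and $\urand\in\U$ uniformly.
\item Integrate $\dot y=F(y,\urand)$ from $\ynear$ for time $\trand$. If the state stays in $\F$, add the endpoint as a child of $\ynear$.
\end{enumerate}
All draws are independent. The output $\pi_k$ after $k$ iterations is the tree path to a cheapest vertex whose state lies in $\Xgoal$. If there is no such vertex, we set $\cost(\pi_k)=\infty$.

\section{Theoretical properties of AO-RRT}\label{sec:theory}

We begin with the assumptions and the results. Section~\ref{sec:aug} approximates trajectories of the augmented system by polygons. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound.

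We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for Lebesgue measure, and $\B_r(x)$ for an open ball. The phrase ``within $r$'' means at distance at most $r$. We set $n=d+1$ and $H=\R^d\times[0,\infty)$.

\begin{assumption}[Lipschitz continuity]\label{as:lip}
The functions $f$ and $g\ge0$ are Lipschitz on $\X\times\U$.
\end{assumption}

We can therefore fix $K,M\ge1$ such that $\|F\|\le M$ and
\[
\|F(y,u)-F(y',u')\|\le K\|y-y'\|+K\|u-u'\|.
\]

\begin{assumption}[Volume condition]\label{as:vol}
There is $\kappa>0$ such that $|\U\cap\B_\eta(u)|\ge\kappa\eta^D|\U|$ for all $u\in\U$ and $\eta\in(0,1]$.
\end{assumption}

Every finite union of convex bodies satisfies Assumption~\ref{as:vol}. Some condition on $\U$ is implicit in~\eqref{eq:old} as well, since uniform samples never come close to an isolated point of $\U$.

\begin{definition}
A \emph{reference trajectory} $\pi$ of duration $T$ is given by an absolutely continuous curve $y^*:[0,T]\to\X\times[0,\infty)$ with $y^*(0)=\yinit$ and
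\[
\dot y^*(t)\in\overline{\operatorname{conv}}\,F(y^*(t),\U)\quad\text{for almost every }t.
\]
We put $\pi(t)=x(y^*(t))$ and $\cost(\pi)=c(y^*(T))$. The trajectory has \emph{clearance} $\delta$ if $\B_\delta(\pi(t))\subset\F$ for all $t$ and $\B_\delta(\pi(T))\subset\Xgoal$. It is \emph{robust} if it has some clearance $\delta>0$.
\end{definition}

Every solution of~\eqref{eq:dyn} from $\xinit$ with a measurable control is a reference trajectory, with the cost~\eqref{eq:cost}. The convex hull also admits relaxed (chattering) controls.

\begin{theorem}\label{thm:upper}
Let $d,D\ge2$ and $T>0$, and let Assumptions~\ref{as:lip} and~\ref{as:vol} hold. There is a constant $C$, depending only on $d,D,K,M,\kappa,T,\Tprop$ and $|\X|\cmax$, with the following property. Let $r\in(0,1/3]$, and let $\pi$ be a reference trajectory with duration at most $T$, clearance $r$, and $\cost(\pi)+r\le\cmax$. Then for every $k\ge1$,
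\[
\Pr[\cost(\pi_k)>\cost(\pi)+r]\le\exp\Big(1-\frac{k\,r^{\alpha}}{\Lambda(r)}\Big),
\qquad
\Lambda(r)=\begin{cases}\exp\big(C\sqrt{\log(1/r)}\big),&D=2,\\[2pt] C\log^C(1/r),&D\ge3.\end{cases}
\]
\end{theorem}

If $\pi$ has clearance $\delta$ and $0<\cost(\pi)<\cmax$, take $r=\min\{\varepsilon\cost(\pi),\,\delta,\,\cmax-\cost(\pi),\,1/3\}$. This gives~\eqref{eq:old} for all $k$, with $a=e$ and $b=r^\alpha/\Lambda(r)$.

\begin{theorem}\label{thm:lower}
For all $d,D\ge2$ there is a problem satisfying Assumptions~\ref{as:lip} and~\ref{as:vol} with the following properties. The sets $\X$ and $\U$ are cubes, and $\F$ is the interior of $\X$. The optimal cost is $1$, and it is attained by a trajectory with clearance $1$ whose control is an affine function of time. For all fixed $\Tprop,\cmax>0$ and all sufficiently large $k$,
\[
\Pr\Big[\cost(\pi_k)\le1+\frac{k^{-1/\alpha}}{\log^3k}\Big]\le\exp\Big(-\frac{k^{1/\alpha}}{\log^2k}\Big).
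\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $d,D\ge2$ and let Assumptions~\ref{as:lip} and~\ref{as:vol} hold. Let $c^*$ be the infimum of the costs of robust reference trajectories, and suppose that $c^*<\cmax$. Suppose also that as $\delta\to0$ there are reference trajectories with bounded duration, clearance $\delta$ and cost $c^*+O(\delta)$; this holds in particular if the infimum is attained. Then, almost surely,
\[
\cost(\pi_k)\le c^*+k^{-2/(3d+2D+5)+o(1)}.
\]
For the problem of Theorem~\ref{thm:lower} with $\cmax>1$, equality holds almost surely.
\end{corollary}

\begin{proof}
Fix a rational $\theta\in(0,1/\alpha)$. For large $k$, apply Theorem~\ref{thm:upper} with $r=\delta=k^{-\theta}$. The failure probabilities are summable, so the Borel--Cantelli lemma gives $\cost(\pi_k)\le c^*+O(k^{-\theta})$ almost surely. Now let $\theta$ increase to $1/\alpha$. The probabilities in Theorem~\ref{thm:lower} are also summable, which gives the last statement.
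\end{proof}

\subsection{Properties of the augmented system}\label{sec:aug}

We replace the reference trajectory by a polygon with $O(1/h)$ edges, each of which follows the velocity of a single control. Every edge will have length exactly $h$. This matters later, because vertices spread along a longer segment are more likely to be selected. The tool is the following form of the rounding argument in~\cite{BG81}.

\begin{claim}\label{cl:round}
Let $b_1,\dots,b_N\in\R^q$ and $\theta_1,\dots,\theta_N\in[0,1]$. There are $\chi_1,\dots,\chi_N\in\{0,1\}$ such that every partial sum $\sum_{i\le j}(\chi_i-\theta_i)b_i$ is a linear combination of at most $q$ of the $b_i$, with coefficients in $[-1,1]$.
\end{claim}

\begin{proof}
We build vectors $\xi^{(j)}\in[0,1]^j$ that have at most $q$ fractional entries and satisfy $\sum_{i\le j}(\xi^{(j)}_i-\theta_i)b_i=0$. Given $\xi^{(j)}$, append $\theta_{j+1}$. If there are now $q+1$ fractional entries, the corresponding $b_i$ are linearly dependent. Move these entries along a dependence until one of them reaches $0$ or $1$. Integer entries are never changed. Let $\chi$ be any rounding of the fractional entries of $\xi^{(N)}$. Its first $j$ entries differ from those of $\xi^{(j)}$ in at most $q$ places.
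\end{proof}

Fix the constants
\[
\bar\tau=\min\Big\{\frac{\Tprop}{2},\frac1{48K}\Big\},\qquad A=n+5+\frac{T}{\bar\tau}.
\]

\begin{lemma}\label{lem:polygon}
Let $y^*$ describe a reference trajectory of duration at most $T$, and let $h>0$. There are points $z_0=\yinit,z_1,\dots,z_m$, times $t_j$, controls $u_j\in\U$ and durations $\tau_j\in(0,\bar\tau]$ such that, with $a_j=F(y^*(t_j),u_j)$:
\begin{enumerate}
\item[(i)] $z_j-z_{j-1}=\tau_ja_j$, and this vector has length $h$;
\item[(ii)] $m\le MT/h+n+2$ and $\sum_j\tau_j\le T+n+2$;
\item[(iii)] the segment from $z_{j-1}$ to $z_{j-1}+3\tau_ja_j$ lies in $H$, and all its points are within $Ah$ of $y^*(t_j)$;
\item[(iv)] $z_m$ is within $Ah$ of the endpoint of $y^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut the domain of $y^*$ into intervals of a common length $\Delta$ with $M\Delta(1+2KT)\le h$. The mean of $\dot y^*$ over such an interval $[t,t+\Delta]$ is within $KM\Delta$ of $\overline{\operatorname{conv}}\,F(y^*(t),\U)$. Hence it is within $2KM\Delta$ of a finite convex combination of vectors $F(y^*(t),u)$.

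List the terms of these combinations interval by interval, as $a_j=F(y^*(t_j),u_j)$. Let $\omega_j$ be $\Delta$ times the coefficient of $a_j$. Then $\omega_j\le h/M$ and $\sum_j\omega_j\le T$. The point $\yinit+\sum_{i\le j}\omega_ia_i$ is within $2KM\Delta T+M\Delta\le h$ of $y^*(t_j)$, and the last such point is within $h$ of the endpoint of $y^*$.

Discard the terms with $\|a_j\|<h/\bar\tau$. This moves each partial sum by at most $Th/\bar\tau$. For the other terms put $\tau_j=h/\|a_j\|\le\bar\tau$ and $\theta_j=\omega_j/\tau_j\in[0,1]$. Apply Claim~\ref{cl:round} to the vectors $b_j=(\tau_ja_j,\tau_j,1)\in\R^{n+2}$. Keep the terms with $\chi_j=1$, renumber them, and define the $z_j$ by (i).

Before rounding we had $\sum\theta_j\le MT/h$ and $\sum\theta_j\tau_j\le T$, so the last two coordinates of the $b_j$ give (ii). The first $n$ coordinates show that rounding moves each partial sum by at most $(n+2)h$. This gives (iv), and shows that $z_j$ is within $(A-2)h$ of $y^*(t_j)$. All points of the segment in (iii) are within $2h$ of $z_j$. They lie in $H$ because every $a_i$ has a nonnegative cost coordinate.
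\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We start with an outline, ignoring factors $h^{o(1)}$. Take $h$ proportional to $r$. The tree will follow the polygon at distance $O(h)$, so this distance may grow by about $h^2$ along each edge. Suppose that the tree has vertices all along a segment of length about $h$. We show that the samples that select a vertex at most $h^2$ farther from the segment then fill a volume of order $h\cdot h\cdot(h^{3/2})^{d-1}$. A suitable duration and control are drawn with probability of order $h\cdot h^D$. The product is $h^{\alpha-1}$, and there are about $1/h$ edges.

The difficulty is that the tree arrives at an edge with only one useful vertex, which is selected much less often. On the other hand, a short motion tolerates a less accurate control. When $D\ge2$, this gain pays both for the smaller selection probability and for the narrower range of durations. The tree can therefore spread along the edge through a sequence of increasing scales.

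The first lemma is the selection estimate. It holds for an arbitrary vertex set.

\begin{lemma}\label{lem:select}
Let $V\subset H$ be finite, let $I\subset H$ be a closed segment of length $L>0$, and let $R,\ell>0$. Suppose that every point of $I$ is within $\sqrt{R\ell}$ of a point of $I$ that is within $R$ of $V$. Then the set
\[
G=\{q\in H:\ \dist(q,V)+\dist(q,I)\le R+\ell\}
\]
satisfies
\[
|G|\ge\frac{\zeta_n}{72\cdot2^n}\,L\,R\,(R\ell)^{(n-2)/2},
\]
where $\zeta_n$ is the volume of the unit ball in $\R^n$. If $q\in G$, every nearest neighbor of $q$ in $V$ is within $R+\ell$ of $I$.
\end{lemma}

\begin{proof}
The last statement is the triangle inequality. For each $v\in V$ with $\dist(v,I)\le R$, let $\bar v$ be the point of $I$ closest to $v$, and put
\[
s_v=\sqrt{(R+\ell)^2-\|v-\bar v\|^2}\ \ge\ \sqrt{R\ell}.
\]
If $z\in I$ is within $R$ of $v$, the convexity of $I$ gives $\|z-\bar v\|^2\le\|z-v\|^2-\|v-\bar v\|^2\le s_v^2$. Hence the intervals with center $\bar v$ and radius $2s_v$, on the line through $I$, cover $I$. Select pairwise disjoint intervals greedily, longest first. Their threefold dilations cover $I$, so the selected vertices satisfy $\sum s_v\ge L/12$.

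For a selected $v$, consider the ellipsoid
\[
E_v=\{q\in\R^n:\ \|q-v\|+\|q-\bar v\|\le R+\ell\}.
\]
It has one semi-axis $(R+\ell)/2$, along $v-\bar v$, and $n-1$ semi-axes $s_v/2$. Thus $|E_v|\ge\zeta_n2^{-n}Rs_v(R\ell)^{(n-2)/2}$. Its center lies in the half-space $H$, so at least half of its volume does too. Moreover, $E_v\cap H\subset G$.

If $\bar v$ is not an endpoint of $I$, then $v-\bar v$ is orthogonal to $I$, and the projection of $E_v$ onto the line is the interval with center $\bar v$ and radius $s_v/2$. The selected ellipsoids of this kind are therefore disjoint. There are at most two others, one for each endpoint. So no point lies in more than three selected ellipsoids, and $|G|\ge\frac16\sum|E_v|$.
\end{proof}

We now fix the parameters. In the rest of this subsection, implicit constants depend only on the quantities listed in Theorem~\ref{thm:upper}. Put
\[
A'=e^{24K(T+n+2)}(A+2MT+2n+4),\qquad h=\frac{r}{6A'},
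\]
and take the polygon of Lemma~\ref{lem:polygon}. The cost does not decrease along $y^*$. By the hypotheses of the theorem, we therefore have
\begin{equation}\label{eq:tube}
\B_r(y^*(t))\cap H\subset\F\times[0,\cmax]\qquad\text{for all }t.
\end{equation}

The scales are defined as follows. Let $\sigma_0=1$, and let $\sigma_{i+1}$ be the smallest integer power of two that is at least $4^{-(i+1)}\sigma_i^{D/2}$. Since $D\ge2$,
\[
\sigma_{i+1}\le4^{-(i+1)}\sigma_i\qquad\text{and}\qquad\sigma_{i+1}\le\sigma_i^{D/2}.
\]
Let $J\ge1$ be the first index with $\sigma_J\le h$. The first inequality gives $h<2^{-J(J-1)}$, and the second gives doubly exponential decay when $D\ge3$. Consequently
\begin{equation}\label{eq:J}
2^J\le1/h,\qquad J=O\big(\sqrt{\log(1/h)}\big),\qquad J=O(\log\log(1/h))\ \text{ if }D\ge3.
\end{equation}
The definition also gives
\begin{equation}\label{eq:sigma}
\sigma_{i+1}^2/\sigma_i^D\ge16^{-J}\quad(0\le i<J),\qquad\sigma_J\ge4^{-J}h^{D/2}.
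\end{equation}

For the next two lemmas, fix an edge of the polygon and write $z,a,\tau,u,t^*$ for $z_{j-1},a_j,\tau_j,u_j,t_j$. Fix also a radius $\rho\in[Ah,r/6]$, and put
\[
\ell=2^{-J}h^2,\qquad\lambda_i=\ell+12K\tau\rho\,4^{-i}.
\]
Divide the segment from $z$ to $z+3\tau a$ into closed \emph{cells} of length $h\sigma_J$, ordered in the direction of $a$. Let $\nu_i=\sigma_i/\sigma_J$, which is an integer. Call a set \emph{$R$-covered} if at least one of its points is within $R$ of a tree vertex. A covered set stays covered as the tree grows. All probability bounds below hold conditionally on any past of the algorithm that satisfies the stated hypothesis.

\begin{lemma}\label{lem:jump}
There is a number $p\in(0,1)$, the same for all edges and all $\rho$, such that $p=\Omega(2^{-(d+2D+4)J}h^{\alpha-1})$ and the following holds. Let $0\le i<J$ and $R\in[\rho,2\rho]$. Let each of $I$ and $W$ be a union of $\nu_{i+1}$ consecutive cells. Suppose that the cells of $W$ come after those of $I$, and that $I\cup W$ has diameter at most $2h\sigma_i$. If every cell of $I$ is $R$-covered, then after one more iteration $W$ is $(R+\lambda_i)$-covered with probability at least $p$.
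\end{lemma}

\begin{proof}
By~\eqref{eq:J}, a cell has length at most $h^2\le\sqrt{h\ell}\le\sqrt{R\ell}$. So Lemma~\ref{lem:select} applies to $I$ and the current vertex set. The points of $G$ are within $R+\ell+Ah\le4\rho<r$ of $y^*(t^*)$. By~\eqref{eq:tube}, they belong to the sampling domain. Hence
\[
\Pr[\yrand\in G]=\Omega\big(h\sigma_{i+1}\cdot h\cdot(h\ell)^{(d-1)/2}\big).
\]
Condition on a sample $\yrand\in G$. The point $z'\in I$ closest to $\ynear$ is within $R+\ell$ of it.

The durations $t$ with $z'+ta\in W$ form an interval of length at least $h\sigma_{i+1}/M$. This interval lies in $[0,2\sigma_i\tau]\subset[0,\Tprop]$. Put $\eta=4^{-i}h/\sigma_i$, which is less than $1$ because $i<J$. By Assumption~\ref{as:vol}, with probability $\Omega(h\sigma_{i+1}\eta^D)$ the duration $\trand$ lies in this interval and $\|\urand-u\|\le\eta$.

Suppose that this happens. Let $y(t)$, for $0\le t\le\trand$, be the propagated curve, and let $E(t)=\|y(t)-z'-ta\|$. As long as $E\le4\rho$, Lemma~\ref{lem:polygon}(iii) places the curve within $5\rho<r$ of $y^*(t^*)$. Its state is then in $\F$, and $\|\dot y-a\|\le K(5\rho+\eta)$. Using $\sigma_i\le4^{-i}$ and $h\le\rho$, we obtain
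\[
E(t)\le R+\ell+2\sigma_i\tau K(5\rho+\eta)\le R+\lambda_i<4\rho.
\]
By continuity, this bound holds up to time $\trand$. The new vertex is therefore accepted, and it is within $R+\lambda_i$ of $W$.

The product of the two probabilities is
\[
\Omega\Big(h^{3+3(d-1)/2+D}\;2^{-J(d-1)/2}\;4^{-iD}\;\sigma_{i+1}^2/\sigma_i^D\Big).
\]
The exponent of $h$ equals $\alpha-1$, and~\eqref{eq:sigma} completes the proof.
\end{proof}

\begin{lemma}\label{lem:edge}
Suppose that $z$ is $\rho$-covered, and let $N\ge1$ be an integer. After $2^JN$ more iterations, $z+\tau a$ is $\big((1+24K\tau)\rho+2h^2\big)$-covered, except with probability at most $2^J\sigma_J^{-1}e^{-pN}$.
\end{lemma}

\begin{proof}
Put $\Delta_J=0$ and $\Delta_i=2\Delta_{i+1}+\lambda_i$. Then
\begin{equation}\label{eq:Delta}
\Delta_0=\sum_{i<J}2^i\lambda_i\le h^2+24K\tau\rho\le\rho.
\end{equation}
We prove the following statement for $i=J,J-1,\dots,0$.

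\begin{quote}
$(S_i)$\ Let $\rho\le R\le2\rho-\Delta_i$. Suppose that a given cell is $R$-covered and starts within $3h(1-\sigma_i)$ of $z$. Then after $(2^{J-i}-1)N$ more iterations, the $2\nu_i-1$ consecutive cells beginning with it are all $(R+\Delta_i)$-covered, except with probability at most $(2^{J-i}\nu_i-1)e^{-pN}$.
\end{quote}

Statement $(S_J)$ is trivial, since $\nu_J=1$. Assume $(S_{i+1})$, and put $B=\nu_i/\nu_{i+1}$. Beginning with the given cell, form consecutive windows $W_0,\dots,W_{2B-1}$ of $\nu_{i+1}$ cells each. Their total length is $2h\sigma_i$, so all their points are within $3h-h\sigma_i\le3h(1-\sigma_{i+1})$ of $z$. We split the iterations into three phases.

In the first phase, apply $(S_{i+1})$ to the given cell. Unless this fails, the first $2\nu_{i+1}-1$ cells become $(R+\Delta_{i+1})$-covered. They include all cells of $W_0$.

The second phase lasts $N$ iterations. Apply Lemma~\ref{lem:jump} with $I=W_0$ to each of the other windows. Each of them, except with probability at most $e^{-pN}$, ends the phase with an $(R+\Delta_{i+1}+\lambda_i)$-covered cell. Call the first such cell the \emph{seed} of the window. The seed of $W_0$ is the given cell.

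In the third phase, apply $(S_{i+1})$ to the $2B-1$ new seeds, all over the same iterations. We use a union bound, so no independence is needed. Unless an application fails, every seed now begins a run of $2\nu_{i+1}-1$ cells that are $(R+\Delta_i)$-covered. The indices of consecutive seeds differ by at most $2\nu_{i+1}-1$, so these runs contain every cell of every window.

The phases take $2(2^{J-i-1}-1)N+N=(2^{J-i}-1)N$ iterations. With $\phi=2^{J-i-1}\nu_{i+1}-1$, the total failure probability is at most
\[
\big(\phi+(2B-1)(1+\phi)\big)e^{-pN}=(2^{J-i}\nu_i-1)e^{-pN}.
\]
This proves $(S_i)$.

Finally, apply $(S_0)$ to the first cell with $R=\rho$, as~\eqref{eq:Delta} allows. The $\nu_0$th cell ends at $z+\tau a$ and has length at most $h^2$. So $z+\tau a$ becomes $(\rho+\Delta_0+h^2)$-covered.
\end{proof}

We can now follow the whole polygon. Let $\rho_0=Ah$ and $\rho_j=(1+24K\tau_j)\rho_{j-1}+2h^2$. By Lemma~\ref{lem:polygon}(ii),
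\[
\rho_j\le e^{24K(T+n+2)}(Ah+2mh^2)\le A'h=r/6\qquad(0\le j\le m).
\]
Suppose that $z_m$ is $\rho_m$-covered. By Lemma~\ref{lem:polygon}(iv), some vertex is then within $r/3$ of the endpoint of $y^*$. Its state is in $\Xgoal$, and its cost is less than $\cost(\pi)+r$. Since $z_0$ is the root and $\xinit\notin\Xgoal$, this also shows that $m\ge1$.

Choose $N=\lceil p^{-1}(1+\log(m2^J/\sigma_J))\rceil$, and apply Lemma~\ref{lem:edge} to the edges in order, with $\rho=\rho_{j-1}$ on the $j$th edge. After $k_*=m2^JN$ iterations, $z_m$ is $\rho_m$-covered except with probability at most $1/e$. By~\eqref{eq:J} and~\eqref{eq:sigma},
\[
k_*=O\big(2^{(d+2D+5)J}\,h^{-\alpha}\log(1/h)\big),
\]
which is at most $\Lambda(r)r^{-\alpha}$ for a suitable $C$.

The argument needs nothing from the initial tree except that it contains the root. It therefore applies to each successive block of $k_*$ iterations, conditionally on the past. The probability of failure after $k$ iterations is at most $e^{-\lfloor k/k_*\rfloor}\le e^{1-k/k_*}$. This proves Theorem~\ref{thm:upper}.\qed

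\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In the problem below, the optimal control changes continuously, so a nearly optimal tree path needs many short and accurate edges. Other motions are cheap, and controls that produce them are easy to draw. They surround each good vertex with slightly worse ones, which confine its Voronoi cell to a thin column. Accurate edges are then added no faster than in the proof of Theorem~\ref{thm:upper}.

\medskip\noindent\textbf{The problem.}
Let $\X=[-4,4]^d$, let $\F$ be its interior, and set
\[
\xinit=0,\qquad\Xgoal=\{x\in\F:x_1>2\},\qquad\U=[0,4d-1]^D.
\]
Let $\varphi:[0,4d-1]\to\R^d$ be a continuous function that takes the $2d$ values $\pm\mathbf e_1,\dots,\pm\mathbf e_d$ on the intervals $[0,1],[2,3],\dots,[4d-2,4d-1]$, one value on each, and is affine on each gap. We require $\varphi=\mathbf e_1$ on $[0,1]$. For $\xi\in\R$ put
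\[
u^*(\xi)=(\tfrac12,\xi,0,\dots,0),\qquad
\psi(\xi)=\max\{0,\,2-4|\xi-\tfrac32|\},\qquad
\gamma(\xi)=\begin{cases}e^{-1/\xi},&\xi>0,\\0,&\xi\le0.\end{cases}
\]
The system and the running cost are
\[
f(x,u)=\varphi(u_1),\qquad g(x,u)=\min\{\gamma(x_1),\|u-u^*(x_1)\|\}+\psi(x_1).
\]
Both assumptions hold. The speed is at most $1$, and $\psi$ is supported on $[1,2]$ and has integral $1$. Every solution therefore pays at least $1$ after it first reaches $x_1=1$. The control $u^*(t)$, $0\le t\le3$, produces the trajectory $t\mathbf e_1$, which has cost $1$ and clearance $1$.

\medskip\noindent\textbf{Slabs and boxes.}
The notation from here on is local to this subsection. Constants depend only on $d,D,\Tprop,\cmax$, and $h>0$ is sufficiently small. Put
\[
s=h^{3/2},\qquad L=\tfrac12\log(1/h),\qquad m=\Big\lfloor\frac1{10hL(L+1)}\Big\rfloor,\qquad\nu=\lceil m/4\rceil,\qquad\beta=6d.
\]
Inside the region $1/(L+1)\le x_1\le1/L$, place $m$ consecutive \emph{slabs} of width $10h$, orthogonal to $\mathbf e_1$. On the slabs, $\sqrt h/e\le\gamma(x_1)\le\sqrt h$, and near them the derivative of $\log\gamma$ is $O(L^2)$. Hence
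\begin{equation}\label{eq:gamma}
\sqrt h/3\le\gamma(x_1)\le2\sqrt h\quad\text{and}\quad\psi(x_1)=0\qquad\text{within $h$ of the slabs.}
\end{equation}
Tile $H$ by the grid of \emph{boxes} generated by $[0,s)^d\times[0,h^2)$. A box is \emph{relevant} if it contains a point whose state lies in $\X$ and in a slab, and whose cost is at most $h$.

Consider an iteration in which $\ynear$ lies in a relevant box. Let $o$ be the lower corner of this box, so that $0\le c(o)\le h$. Put $\Xi=\|x(\yrand)-x(o)\|_\infty/s$. We distinguish three cases.
\begin{itemize}
\item If $\Xi>10\beta$, the iteration is \emph{remote}. Its \emph{type} is the first $\mathbf e\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, in a fixed order, with $\langle x(\yrand)-x(o),\mathbf e\rangle=\Xi s$.
\item If $\Xi\le10\beta$ and $c(\yrand)>30\beta^2h$, the iteration is also \emph{remote}, and its type is $\uparrow$.
\item Otherwise the iteration is \emph{local}.
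\end{itemize}
The \emph{label} of a remote iteration is the pair consisting of its box and its type. This classification does not depend on $\trand$ or $\urand$.

A local or remote iteration is \emph{accurate} if $\trand\le3h$ and $\|\urand-u^*(x_1)\|\le4h$, where $x=x(\ynear)$. Given the past and $\yrand$, this has probability at most some $p_{\mathrm{acc}}=O(h^{D+1})$.

If the state of $y=(x,c)$ lies in the interior of the $i$th slab, define the \emph{address} of $y$ to be
\[
\big(i,\ \lfloor x_2/s\rfloor,\dots,\lfloor x_d/s\rfloor,\ \lfloor c/h^2\rfloor\big).
\]
The points with a given address meet $O(h/s)$ boxes.

\begin{lemma}\label{lem:witness}
There is a deterministic family $\mathcal A$ of $e^{O(\nu)}$ sequences, each of $\nu$ addresses, with the following property. If $\cost(\pi_k)\le1+mh^2/4$, then there are accurate iterations $k_1<\dots<k_\nu\le k$ that are either all local or all remote. Their vertices $\ynear$ lie in distinct boxes, and the addresses of these vertices form a sequence in $\mathcal A$.
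\end{lemma}

\begin{proof}
Follow $\pi_k$ until it first reaches the right face of the last slab. Keep only the part after its last preceding visit to the left face of the first slab. This part stays in the slabs. It precedes the first visit to $x_1=1$, so the cost accumulated from the root to its end is at most $mh^2/4\le h$.

Within this part, define the \emph{crossing} of a slab as the time interval that ends at the first visit to its right face and begins at the last preceding visit to its left face. The crossings occur in order and do not overlap. At least $m/2$ of them cost at most $h^2/2$. Consider one of these.

Whenever $\|u-u^*(x_1)\|\ge h$, we have $g\ge h$ by~\eqref{eq:gamma}. Such times have total measure at most $h/2$ in the crossing. The crossing spends time at least $h$ within $h/2$ of the middle of the slab. Hence there is a time $t_0$, in the interior of a tree edge, at which the state is within $h/2$ of the middle and $\|u-u^*(x_1)\|<h$.

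On this edge $u$ is constant and $u_1\in(0,1)$, so $\dot x=\mathbf e_1$. The inequality $|u_2-x_1|<h$ therefore holds on it for time at most $2h$. It follows that the edge spends time at most $5h/2$ in the crossing. But the crossing extends for time at least $9h/2$ on each side of $t_0$. So the whole edge lies in the crossing and has duration at most $5h/2$. It starts at distance at least $2h$ from both faces, and $\|u-u^*(x_1)\|\le7h/2$ at its start. The iteration that created this edge was thus accurate.

We obtain at least $m/2$ accurate iterations. They occur in the order of their slabs, since a vertex is created before its descendants. Their boxes are distinct because $s<h$. At least $\nu$ of them are local, or at least $\nu$ are remote. Keep $\nu$ of the same kind.

It remains to count the possible sequences of addresses. If $\dot x_j\ne0$ for some $j\ge2$, then $u_1>1$, and so $g=\gamma(x_1)\ge\sqrt h/3$. The total variation of $x_j$ on our part of $\pi_k$ is therefore at most $(mh^2/4)(3/\sqrt h)\le ms$. The total variation of the cost is at most $mh^2$. Thus each of the last $d$ address coordinates has total variation at most $m+\nu\le5\nu$ along the sequence. Its increments can be chosen in at most $2^\nu\binom{6\nu}{\nu}\le2^{7\nu}$ ways. There are at most $2^m\le16^\nu$ choices for the slabs, and $h^{-O(1)}\le2^\nu$ choices for the first address.
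\end{proof}

The next lemma shows that remote iterations are of little use. A label is likely to disappear for good before it yields an accurate iteration.

\begin{lemma}\label{lem:shield}
There is $\theta=O(h^{D+1}/s)$ such that the following holds for every fixed set of $\nu$ distinct labels. The probability that each of them is the label of an accurate iteration among the first $k$ is at most $\theta^\nu$.
\end{lemma}

\begin{proof}
Consider a remote iteration. Let $\mathbf e$ be its type, or let $\mathbf e=\mathbf e_1$ if its type is $\uparrow$. Call the iteration \emph{closing} if $u=\urand$ and $t=\trand$ satisfy
\[
\varphi(u_1)=\mathbf e,\qquad u_2\ge2,\qquad\beta s\le t\le2\beta s.
\]
Given the past and $\yrand$, this has probability at least some $p_{\mathrm{cl}}=\Omega(s)$. A closing iteration is not accurate. We claim that its label never occurs again.

First, the motion is collision free. For type $\uparrow$ this holds because it changes only $x_1$, which stays close to $0$. For the other types, the sampled state lies in the cube $\X$ and is ahead of $x(\ynear)$ in direction $\mathbf e$ by more than $(10\beta-1)s>2\beta s$.

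Let $w$ be the new vertex. Along the motion $g=\gamma(x_1)$, so by~\eqref{eq:gamma} the cost increases by an amount in $[\beta h^2/3,\,4\beta h^2]$. Hence every point $v$ of the box satisfies
\[
\|x(w)-x(v)-t\mathbf e\|_\infty\le s,\qquad h^2\le c(w)-c(v)\le5\beta h^2.
\]
In particular $\|w-o\|\le(2\beta+\sqrt d)s+5\beta h^2\le3\beta s$.

Let $q$ be any sample that has the same type relative to this box, and let $\Xi=\|x(q)-x(o)\|_\infty/s$. Recall that $h^3=s^2$ and $d=\beta/6$. If the type is a direction $\mathbf e$, then $c(q)-c(o)\ge-h$ gives
\[
\langle q-o,w-v\rangle\ge\big((\beta-d)\Xi-5\beta\big)s^2>5\beta^2s^2.
\]
If the type is $\uparrow$, then
\[
\langle q-o,w-v\rangle\ge\big(-10\beta(2\beta+d)+30\beta^2-1\big)s^2>5\beta^2s^2.
\]
In both cases
\[
\|q-w\|^2-\|q-v\|^2=\|w-o\|^2-\|v-o\|^2-2\langle q-o,w-v\rangle<0.
\]
So $q$ can no longer select a vertex in the box, which proves the claim.

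Put $\theta=p_{\mathrm{acc}}/p_{\mathrm{cl}}<1$, and give each of the $\nu$ labels the initial weight $\theta$. Its weight changes only at the first iteration with that label that is accurate or closing. It becomes $1$ if that iteration is accurate, and $0$ if it is closing. An iteration affects at most one weight. Given the past and $\yrand$, the expected change of a weight that is still $\theta$ and whose label occurs is at most
\[
p_{\mathrm{acc}}(1-\theta)-p_{\mathrm{cl}}\theta\le0.
\]
The product of the weights is therefore a nonnegative supermartingale with initial value $\theta^\nu$. By the claim, it equals $1$ after $k$ iterations if every label has had an accurate iteration. Markov's inequality completes the proof.
\end{proof}

We now bound the probabilities of the two alternatives in Lemma~\ref{lem:witness}.

In a local iteration whose vertex $\ynear$ has a given address, $\yrand$ lies in a fixed rectangular set. Its sides are $O(h)$ in $x_1$, $O(s)$ in each of $x_2,\dots,x_d$, and $O(h)$ in the cost. So, given the past, an iteration is local, is accurate and has this address with probability
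\[
O(h^2s^{d-1}h^{D+1})=O(h^{\alpha-1}).
\]
Take a union bound over $\mathcal A$ and over the $\binom k\nu\le(ek/\nu)^\nu$ choices of iterations. The local alternative has probability at most $(C_1kh^{\alpha-1}/\nu)^\nu$, for a constant $C_1$.

Each address is compatible with $O(h/s)$ labels. By Lemma~\ref{lem:shield}, the remote alternative has probability at most
\[
|\mathcal A|\cdot\big(O(h/s)\,\theta\big)^\nu\le(C_2h^{D-1})^\nu,
\]
for a constant $C_2$. Altogether,
\begin{equation}\label{eq:lower}
\Pr[\cost(\pi_k)\le1+mh^2/4]\le\Big(\frac{C_1kh^{\alpha-1}}{\nu}\Big)^{\nu}+(C_2h^{D-1})^\nu.
\end{equation}

Choose $h=(k\log^3k)^{-1/\alpha}$. Then $m$ and $\nu$ are $\Theta(1/(h\log^2k))$, and $kh^{\alpha-1}/\nu=O(1/\log k)$. Both bases in~\eqref{eq:lower} tend to $0$. For large $k$ the right-hand side is therefore at most $e^{-\nu}$, and $\nu\ge k^{1/\alpha}/\log^2k$. Finally,
\[
mh^2/4=\Theta\big(k^{-1/\alpha}(\log k)^{-2-3/\alpha}\big),
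\]
which exceeds $k^{-1/\alpha}/\log^3k$ for large $k$ because $\alpha>3$. This proves Theorem~\ref{thm:lower}.\qed

\section{Practical aspects of AO-RRT}\label{sec:practical}

Lemma~\ref{lem:select} makes no assumption on how the vertices were produced. For this reason Theorem~\ref{thm:upper} extends to the following modifications, which are taken from~\cite{KGSBBH20,ZGC26}. We claim the lower bound only for the algorithm of Section~\ref{sec:alg}.

\medskip\noindent\textbf{Cost sampling and node pruning.}
Whenever a better solution is found, one may lower $\cmax$ to its cost, if that is smaller, and delete all more expensive vertices. As long as the best cost exceeds $\cost(\pi)+r$, inclusion~\eqref{eq:tube} remains true and the sampling density does not decrease. The vertices used in the proof lie at distance less than $r$ from $y^*$, so neither they nor their ancestors are deleted. Theorem~\ref{thm:upper} thus holds unchanged, provided that the initial $\cmax$ satisfies its hypothesis.

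\medskip\noindent\textbf{Augmented-space metric.}
Giving fixed positive weights to the state and the cost in the metric is equivalent to rescaling $g$ and $\cmax$. The weights affect the constant $C$ in Theorem~\ref{thm:upper}, but not the exponent.

\medskip\noindent\textbf{Hybrid planning.}
Another planner may add finitely many valid vertices between iterations. Covered sets stay covered, and Lemma~\ref{lem:jump} is unaffected. Theorem~\ref{thm:upper} holds with $k$ counting the AO-RRT iterations.

\medskip\noindent\textbf{Terminal costs.}
The proof produces a vertex within $r/3$ of the reference endpoint in the state-cost space. Suppose that the objective includes a $K'$-Lipschitz function of the final state, and that the algorithm of Section~\ref{sec:alg} returns the best goal vertex for this objective. Then the same tail bound holds, with error $(1+K')r$.

\section{Discussion}\label{sec:discussion}

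For the class of problems in Corollary~\ref{cor:rate}, the worst-case error of AO-RRT after $k$ iterations is $k^{-1/\alpha+o(1)}$. The exponent splits as
\[
\alpha=1+(d+1)+(D+1)+\tfrac{d-1}{2}.
\]
The first three terms account for the number of consecutive steps, for sampling near the reference trajectory, and for drawing a duration and a control. The last term is caused by nearest-neighbor selection, which lets slightly worse vertices hide the best ones. This suggests looking for selection rules that avoid it.

Our lower bound uses a running cost that is only Lipschitz and that vanishes on part of the optimal trajectory. We do not know the optimal exponent for smooth $f$ and $g$, or for minimum-time problems. Theorem~\ref{thm:upper} applies in both cases, but it need not be tight there. It also remains open to determine the factors hidden in $k^{o(1)}$, and in particular whether the case $D=2$ really differs from $D\ge3$.

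\end{document}
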